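# The Price of Per-Query Error Bounds for Differentially Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AIM mechanism releases synthetic data together with a confidence bound on the error of each marginal. We study how tight such bounds can be under $\rho$-zCDP, $\rho\le1$, for the workload of all $m$ $k$-way marginals on $d$ binary attributes. Fix $k\ge2$ and $\eta>0$. Suppose synthetic data with average error $a$ is available for free, where $\max\{d^{(k-1)/2+\eta},\rho^{-1/2}\}\le a\le\sqrt{m/\rho}$. We prove that the best worst-case average of valid bounds is $\Theta((ma/\rho)^{1/3})$, and give an efficient mechanism that attains it. For AIM's exactly fitted model on 2-way marginals, every valid method overstates the error on some dataset by a factor $d^{1/3-o(1)}$ on average, and on some dataset by $d^{1/2-o(1)}$ for the median query. Both exponents are optimal when errors are floored at AIM's noise level.

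## 1 Introduction

Private synthetic data answers some queries well and others badly, and an analyst needs to know which are which. McKenna, Mullins, Sheldon and Miklau [1] addressed this need in AIM by attaching a 95% error bound to each marginal. The bounds are computed after the run, so one may hope that they are small whenever the run went well. In the experiment of [1], the median ratio of bound to true error is 4.4 for marginals supported by a measurement and 8.3 for the others. That paper also asks for bounds on individual cells.

It is natural to suspect that a sharper analysis, or some extra privacy budget, would keep these ratios bounded. We show that neither does. A synthetic dataset can be accurate on most queries while no private mechanism can say which queries those are. Validity then forces large bounds on most of the accurate queries.

Our contributions are as follows.

1. In Section 4, we give a mechanism for bounding the error of every marginal, or every cell, of any synthetic dataset. If $m$ marginals have average error $a$, each bound exceeds the truth by $O(\rho^{-1/2}+(ma/\rho)^{1/3})$ in expectation.
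2. In Section 5, we prove a matching lower bound for all $k$-way marginals on binary attributes, in the range of $a$ given in the abstract. It uses datasets of polynomial size. It holds even if the mechanism may replace the synthetic data and only has to cover one cell per marginal.
3. In Section 6, we apply both results to AIM's exactly fitted model. For 2-way marginals, with errors floored at AIM's noise level, the best worst-case ratio of average bound to average error is $d^{1/3\pm o(1)}$. With no cap on model size, the ratio for the bounds of [1] can be $\Omega(d)$.

## 2 Background

### 2.1 Data, Marginals, and Error Bounds

**Data.** A dataset is a finite multiset of records in $\{\pm1\}^d$. Synthetic data may carry nonnegative real weights, so a scaled distribution also counts as synthetic data. We write $D_N$ for the uniform distribution with total weight $N$.

**Marginals.** Fix $k\ge2$. The workload $W$ consists of the $m=\binom dk$ subsets of $[d]$ of size $k$. Let $U$ be the family of subsets of size at most $k$, including $\emptyset$. The marginal $M_r(D)$ is the table of counts of $x_r$. Errors are measured in counts:
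$$e_r(D,\hat D)=\|M_r(D)-M_r(\hat D)\|_1,\qquad \bar e(D,\hat D)=\frac1m\sum_{r\in W}e_r(D,\hat D).$$
Let $\chi_u(x)=\prod_{i\in u}x_i$, $q(x)=(\chi_u(x))_{u\in U}$ and $Q(D)=\sum_{x\in D}q(x)$, extended linearly to weighted data. Since $M_r(D)[z]=2^{-|r|}\sum_{u\subseteq r}\chi_u(z)Q_u(D)$,
$$\max_{u\subseteq r}|Q_u(D)-Q_u(\hat D)|\le e_r(D,\hat D)\le\sum_{u\subseteq r}|Q_u(D)-Q_u(\hat D)|.\tag{1}$$

**Definition 1 (Valid Bounds).** A mechanism that outputs $\hat D$ and numbers $B_r\ge0$ is *valid* if $\Pr[e_r(D,\hat D)\le B_r]\ge0.95$ for every $D$ and every $r\in W$. It is *cell-valid* if this holds with $e_r$ replaced by the absolute error in the all-ones cell of $M_r$.

Every valid mechanism is cell-valid. We write $\bar B$ for the average of the $B_r$. Unless stated otherwise, constants may depend on $k$ and on a fixed $\eta>0$, and $d$ is sufficiently large in terms of these. The value of $C$ may change between occurrences.

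### 2.2 Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record. A mechanism is $\rho$-zCDP if, for all $\alpha>1$, the order-$\alpha$ Rényi divergence between its outputs on neighbors is at most $\rho\alpha$.

**Proposition 1 (Properties of zCDP [2]).** Adding $\mathcal N(0,s^2\mathbb I)$ to a function of $L_2$ sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP. Privacy parameters add under adaptive composition. On datasets at distance $j$, the divergence bound holds with $j^2\rho$ in place of $\rho$.

### 2.3 AIM

We use the defaults of [1, Algorithms 2–4] with unit workload weights. AIM first measures all 1-way marginals with Gaussian noise of scale $\sigma_0=\sqrt{16d/(1.8\rho)}$. In round $t$, it selects a nonempty $r_t\in U$, subject to a cap on model size. It uses the exponential mechanism with score
$$w_r\big(e_r(D,\hat p_{t-1})-\sqrt{2/\pi}\,\sigma_t2^{|r|}\big),\qquad w_r=\sum_{s\in W}|r\cap s|.$$
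It then measures $M_{r_t}(D)$ with noise scale $\sigma_t$, using 90% of the round's budget, and fits a model $\hat p_t$.

The budget per round starts at $\rho/(16d)$ and is sometimes quadrupled. When at most two rounds' worth remains, one last round spends all of it.

We assume *exact fitting*. That is, $\hat p_t$ is the maximum-entropy minimizer of the weighted squared error to the measurements, which is the solution targeted by Private-PGM [3]. Its total weight is $|D|$ or a weighted average of the noisy totals. The final model is $\hat p$.

## 3 Prior Work on Error Bounds

To separate the cost of bounding error from the cost of finding good synthetic data, we give the mechanism a good candidate for free.

**Problem 1 (Error Certification).** Determine
$$\beta(a)=\sup_{\hat D_0}\ \inf_{\mathcal M}\ \sup_{D:\ \bar e(D,\hat D_0)\le a}\mathbb E\,\bar B,$$
where $\mathcal M$ ranges over valid $\rho$-zCDP mechanisms. The mechanism may depend on $a$ and on the candidate $\hat D_0$, and it need not release $\hat D_0$.

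**Upper bounds.** AIM bounds the error of an unsupported marginal by comparing its score with that of a selected one [1, Theorem 4]. Patwa et al. [4] spend extra budget to test whether one given query has large error. The sparse vector technique [5] locates $s$ large errors at a cost proportional to $\sqrt s$, with logarithmic factors. Our mechanism avoids these factors for per-query validity by hashing, in the manner of the count-min sketch [6].

**Lower bounds.** Valid confidence intervals often fail to adapt in non-private statistics [7]. In privacy, reconstruction and fingerprinting give worst-case lower bounds for releasing marginals [8, 9], but these do not compare a bound with the true error.

The closest result is due to Steinke and Ullman [10]. They show that identifying $s$ large coordinates among $d$ one-way marginals takes $\Omega(\sqrt s\log d)$ records. There $s\le d$, so the errors shown to be hidden are at most AIM's own noise level, up to logarithms. Kumar et al. [11] prove lower bounds for private sparse covariance estimation from independent samples. We know of no earlier lower bound for Problem 1.

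**Techniques.** From fingerprinting and score attacks [9, 10, 12] we borrow the plan of bounding a sum of derivatives and integrating it against a sparse prior. The usual instances, however, cannot give our result. A sample of $N$ independent, nearly uniform records has error of order at least $\sqrt N$ against any fixed candidate. For constant $\rho$, private multiplicative weights [13] guarantees error $\tilde O(\sqrt N d^{1/4})$. Such samples therefore cannot exhibit a ratio above $\tilde O(d^{1/4})$. We reach $d^{1/3-o(1)}$ by cancelling the sampling error and recovering the derivatives from finite differences.

## 4 A Mechanism for Bounding Error

Algorithm 1 takes nonnegative functions $(e_i)_{i\in I}$ of the data, each of sensitivity at most 1. Its accuracy depends on how many of them are large, through the quantity
$$h=\min\big\{t\ge\rho^{-1/2}:\ |\{i:e_i(D)>t\}|\le\rho t^2\big\}.$$
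Markov's inequality and the trivial count give
$$h\le\max\Big\{\rho^{-1/2},\ \big(\textstyle\sum_ie_i(D)/\rho\big)^{1/3}\Big\},\qquad h\le\sqrt{|I|/\rho}.\tag{2}$$

> **Algorithm 1: Noisy group maxima**
>
> 1. Set $\hat h=\max\{\rho^{-1/2},\,h+\mathcal N(0,1/\rho)\}$.
> 2. Set $g_\ell=4^\ell\lceil\rho\hat h^2\rceil$ and $s_\ell^2=2^{\ell+1}g_\ell/\rho$. Let $L\ge0$ be the first level with $g_L\ge|I|$.
> 3. At each level $0\le\ell<L$, assign the indices independently and uniformly to $g_\ell$ groups. At level $L$, give each index its own group.
> 4. For each nonempty group at each level $\ell$, release its largest $e_i(D)$ plus $\mathcal N(0,s_\ell^2)$. Let $Y_{\ell,i}$ be the value for the group containing $i$.
> 5. Return $B_i=\max\{0,\ \min_\ell(Y_{\ell,i}+(\ell+2)s_\ell)\}$.

**Theorem 1 (Upper Bound).** *Algorithm 1 is $\rho$-zCDP. For every $D$ and $i$, and an absolute constant $C$,*
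$$\Pr[e_i(D)\le B_i]\ge0.95,\qquad \mathbb E B_i\le e_i(D)+Ch.$$

*Proof.* If $t$ is feasible in the definition of $h$, then $t+1$ is feasible for any neighbor. So $h$ has sensitivity at most 1, and Step 1 costs $\rho/2$. Level $\ell$ has $L_2$ sensitivity at most $\sqrt{g_\ell}$ and costs $2^{-\ell-2}\rho$. The total is at most $\rho$.

The maximum of a group containing $i$ is at least $e_i(D)$. Hence $B_i$ fails with probability at most $\sum_{\ell\ge0}\Phi(-\ell-2)<0.05$, where $\Phi$ is the standard normal CDF.

Call an index heavy if its value exceeds $h$. There are at most $\rho h^2$ heavy indices. Let $\ell^*\le L$ be the first level at which the group of $i$ contains no other heavy index. For $\ell\ge1$,
$$\Pr[\ell^*=\ell\mid\hat h]\le\rho h^2/g_{\ell-1}\le4^{1-\ell}h^2/\hat h^2.$$
Given $\hat h$, the level $\ell^*$ is independent of the noise in Step 4. Also $s_\ell\le2\cdot8^{\ell/2}\hat h$. Since $\sqrt8<4$,
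$$\mathbb E[B_i\mid\hat h]\le e_i(D)+h+\sum_\ell(\ell+3)s_\ell\Pr[\ell^*=\ell\mid\hat h]\le e_i(D)+h+C(\hat h+h^2/\hat h).$$
Finally, $\mathbb E\hat h\le2h$. Splitting on whether $\hat h\ge h/2$ gives $\mathbb E[h^2/\hat h]\le2h+h^2\sqrt\rho\,e^{-\rho h^2/8}\le4h$. ∎

**Marginals and cells.** Once $\hat D$ is released, the $e_i$ can be the errors of its $m$ marginals, or the absolute errors of all their cells. In both cases $\sum_ie_i=m\bar e$. The expected excess of each bound is therefore $O(\rho^{-1/2}+(m\bar e/\rho)^{1/3})$. This holds for any marginal workload over any finite domain.

## 5 Lower Bounds

Our hard datasets are close to uniform. About a $\gamma$ fraction of their marginals deviate from uniform by up to $\tau$, and the rest deviate by about $\sigma$, which can be far smaller. Proofs for this section are in Appendix A.

**Theorem 2 (Lower Bound).** *Fix $k\ge2$ and $\eta>0$. There are constants $c_0,C_0>0$ such that the following holds for $d\ge C_0$, $0<\rho\le1$ and $N\ge(d/\rho)^{C_0}$. Suppose*
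$$0<\gamma\le\tfrac1{50},\qquad\sigma^2\ge d^{k-1+\eta},\qquad C_0\sigma\le\tau\le\min\{c_0\sqrt{\gamma m/\rho},\ d^k\sigma\}.$$
*Then for every cell-valid $\rho$-zCDP mechanism there is a dataset $D$ with $\bar e(D,D_N)\le C_0(\sigma+\gamma\tau)$ and*
$$\Pr\big[e_r(D,D_N)\le C_0\sigma\ \text{ and }\ B_r\ge2^{-k-2}\tau\big]\ge0.85.$$
*The probability is over the mechanism and a uniform $r\in W$. The same holds for $(\sqrt\rho,\delta)$-DP mechanisms with $\delta\le\sqrt{\rho/m}$.*

The proof rests on three lemmas.

**Cancelling the Sampling Error.** Any moderate deviation from uniform can be realized by an unweighted dataset, up to constant error.

**Lemma 1.** *There is a constant $C_1$ such that, for all $y\in\mathbb R^U$ with $N\ge d^{C_1}(1+\|y\|_\infty)$, some dataset $K(y)$ satisfies $\|Q(K(y))-Q(D_N)-y\|_\infty\le2^k$.*

For larger $y$ we let $K(y)$ be empty and say that it *overflows*.

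Put $J=\lceil4k/\eta\rceil$ and $n=m^2/\rho$. Let $R_1,\dots,R_J$ be independent samples, each consisting of a $\mathrm{Poisson}(n)$ number of independent uniform records. Let $R=\sum_jjR_j$, so each record of $R_j$ is included $j$ times. With independent $Z\sim\mathcal N(0,\sigma^2\mathbb I_U)$, define for $\theta\in\mathbb R^U$
$$D(\theta)=R+K(\theta+Z-Q(R)).$$
Unless there is an overflow,
$$\|Q(D(\theta))-Q(D_N)-\theta-Z\|_\infty\le2^k.\tag{3}$$
The sampling error of $R$ does not appear in (3).

**Using Privacy.** For each $r\in W$, let $f_r$ be any $\{0,1\}$-valued function of the mechanism's output, and let
$$F_r(\theta)=\Pr[f_r(\mathcal M(D(\theta)))=1].$$
Removing $x$ from $R_j$ while shifting $\theta$ by $-jq(x)$ leaves the argument of $K$ unchanged. Only $j$ records change, which yields the next bound. Below, $x$ is a uniform record.

**Lemma 2.** *If $\mathcal M$ satisfies either privacy condition of Theorem 2, then for all $\theta$, all $S\subseteq W$ and all $1\le j\le J$,*
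$$\Big|\sum_{r\in S}\mathbb E_x\big[\chi_r(x)F_r(\theta-jq(x))\big]\Big|\le C\sqrt{\rho|S|}.$$

**Recovering Derivatives.** A step $q(x)$ has length about $\sqrt m$, which can far exceed the smoothing scale $\sigma$. So $F_r$ need not be close to a polynomial along any single step. Nevertheless, a finite-difference formula is accurate after averaging over $x$. Let $b_j=(-1)^{j+1}\binom Jj$.

**Lemma 3.** *Let $F(\theta)=\mathbb E\,\phi(\theta+Z)$ for a measurable $\phi:\mathbb R^U\to[0,1]$, and suppose $\sigma^2\ge d^{k-1+\eta}$. For all $\theta$ and $r\in W$,*
$$\Big|\partial_rF(\theta)+\sum_{j=1}^J\frac{b_j}j\,\mathbb E_x\big[\chi_r(x)F(\theta-jq(x))\big]\Big|\le\frac{d^{-k-1}}\sigma.$$

**Putting It Together.** By Lemmas 2 and 3, on any set of about $\gamma m$ queries, the average of $\partial_rF_r$ is $O(\sqrt{\rho/(\gamma m)})$ plus a negligible term. So under a sparse prior, a typical query is treated almost the same at $\theta_r=0$ as at $\theta_r=\tau$. Its interval must then usually cover both cases, which gives Theorem 2. Balancing $\sigma$ against $\gamma\tau$ answers Problem 1.

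**Theorem 3 (Cube-Root Law).** *Fix $k\ge2$ and $\eta>0$. For sufficiently large $d$, all $0<\rho\le1$, and*
$$\max\{d^{(k-1)/2+\eta},\rho^{-1/2}\}\le a\le\sqrt{m/\rho},$$
*we have $\beta(a)=\Theta\big((ma/\rho)^{1/3}\big)$. The lower bound uses datasets of size $\mathrm{poly}(d/\rho)$.*

The upper end of this range is the error of measuring every query with the Gaussian mechanism. Within the range, constant-factor bounds are therefore possible only when the candidate improves on that baseline by at most a constant factor.

## 6 Consequences for AIM

AIM itself finds an accurate model on our hard datasets, so the gap applies to its true error. Let
$$\nu=\sqrt{d\log d/\rho},\qquad\Gamma=\min\{d/\rho,\ d^{k-1}\}.$$
Up to a constant, $\nu$ bounds the noise in AIM's measurements with high probability. We add it to the true error so that ratios are not inflated by errors that happen to be tiny. In the next theorem, $e_r$ and $\bar e$ are the errors of $\hat p$. The proof is in Appendix B.

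**Theorem 4 (Bounds for AIM).** *Fix $k\ge2$ and $0<\eta<1$. Let $d$ be sufficiently large, let $0<\rho\le1$, and assume exact fitting.*

*(a) Consider any valid $\rho$-zCDP mechanism that releases the model $\hat p$ of AIM run with a budget in $[\rho/2,\rho]$. On some dataset, with probability at least $2/3$,*
$$\bar B\ge\Gamma^{1/3}d^{-\eta}(\bar e+\nu).$$
*On some dataset, with probability at least $2/3$, more than half of the queries satisfy*
$$B_r\ge\Gamma^{1/2}d^{-\eta}(e_r+\nu).$$

*(b) Running AIM and then Algorithm 1, each with budget $\rho/2$, is valid. On every dataset it satisfies*
$$\mathbb E[\bar B\mid\hat p]\le Cd^{(k-1)/3}(\bar e+\nu),\qquad\mathbb E[B_r\mid\hat p]\le Cd^{(k-1)/2}(e_r+\nu).$$

*(c) With no cap on model size, there is a dataset on which the 95% bounds of [1] satisfy $\bar B=\Omega(d^{k-1})(\bar e+\nu)$ with probability at least $0.9$.*

*The datasets in (a) and (c) have size $\mathrm{poly}(d/\rho)$.*

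The exponents in (a) and (b) match whenever $\rho\le d^{2-k}$. This covers every $\rho\le1$ for 2-way marginals, and $\rho\le1/d$ for 3-way marginals. In these regimes, the factor $d^{k-1}$ in (c) can be reduced to its cube root, and no smaller exponent is possible.

## 7 Discussion and Limitations

**Very small errors.** Theorem 3 does not cover $a\le d^{(k-1)/2}$. As a result, for $k\ge3$ and constant $\rho$, we only place the optimal exponent of AIM's average ratio between $1/3$ and $(k-1)/3$.

**Sampling from the model.** Theorem 4 concerns AIM's model, as does Theorem 4 of [1]. Drawing only $|D|$ records from that model can add a larger error on our instances. Drawing more records and rescaling makes this error arbitrarily small. Theorems 1–3 place no restriction on how the output is generated.

**Constants and budget.** The lower bounds are asymptotic and worst-case, and their constants deteriorate quickly as $\eta\to0$. They do not show that the ratios measured in [1] are necessary on that dataset. Unlike the bounds of [1], Algorithm 1 consumes privacy budget.

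## A Lower Bound Proofs

### A.1 The Main Theorems

*Proof of Theorem 2.* Form $S\subseteq W$ by including each query independently with probability $\gamma$. Draw $\theta_r$ independently and uniformly from $[0,\tau]$ for $r\in S$. Set all other coordinates of $\theta\in\mathbb R^U$ to zero. We run the mechanism on $D=D(\theta)$.

*Step 1: the dataset is close to uniform.* Take $c_0\le1$, so that $1\le\sigma\le\tau\le\sqrt{m/\rho}$. For any fixed $\theta$ supported on $W$ with entries in $[0,\tau]$,
$$\mathbb E\|\theta+Z-Q(R)\|_\infty\le\tau+|U|\sigma+J^2n\le(d/\rho)^C.$$
For large $C_0$, Markov's inequality bounds the overflow probability by $0.001$. Define
$$\xi_r=\sum_{u\subseteq r}(|Z_u|+2^k),\qquad\mu_r(D)=2^kM_r(D)[\mathbf 1]-N=\sum_{u\subseteq r}\big(Q_u(D)-Q_u(D_N)\big).$$
Without overflow, (1) and (3) give
$$|\mu_r(D)-\theta_r|\le\xi_r,\qquad e_r(D,D_N)\le\theta_r+\xi_r.$$
We have $\mathbb E\xi_r\le C\sigma$. For large $C_0$, Markov's inequality then gives two facts.

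- For each fixed $\theta$ as above, the event $\mathcal E_r$ that there is no overflow and $\xi_r\le C_0\sigma/4$ has probability at least $0.995$. Note that $C_0\sigma/4\le\tau/4$.
- Under the prior, $\bar e(D,D_N)\le C_0(\sigma+\gamma\tau)$ with probability at least $0.99$.

*Step 2: large deviations are flagged.* By cell-validity, the interval $\mu_r(\hat D)\pm2^kB_r$ contains $\mu_r(D)$ with probability at least $0.95$. Let $f_r$ indicate that its upper endpoint is at least $3\tau/4$. If $\theta_r=\tau$, then coverage and $\mathcal E_r$ imply $f_r=1$. Hence $F_r(\theta)\ge0.945$ whenever $\theta_r=\tau$.

*Step 3: zero deviations are also flagged.* Each $F_r$ has the form required by Lemma 3, with $\phi(y)=\Pr[f_r(\mathcal M(R+K(y-Q(R))))=1]$. Lemmas 2 and 3 give
$$\sum_{r\in S}\partial_rF_r(\theta)\le C\sqrt{\rho|S|}+|S|\,d^{-k-1}/\sigma.$$
Write $\theta^{r\leftarrow t}$ for $\theta$ with coordinate $r$ set to $t$. The coordinates are independent, so integrating over $\theta_r$ gives
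$$\mathbb E\big[\mathbf 1_{r\in S}\,\partial_rF_r(\theta)\big]=\frac\gamma\tau\,\mathbb E\big[F_r(\theta^{r\leftarrow\tau})-F_r(\theta^{r\leftarrow0})\big].$$
Sum over $r$, and use $\mathbb E|S|=\gamma m$ and Jensen's inequality:
$$\frac1m\sum_r\mathbb E\big[F_r(\theta^{r\leftarrow\tau})-F_r(\theta^{r\leftarrow0})\big]\le C\tau\sqrt{\frac\rho{\gamma m}}+\frac{\tau}{d^{k+1}\sigma}\le Cc_0+\frac1d.$$
This is at most $0.01$ for small $c_0$ and large $d$. So for a uniform $r$, we have $\Pr[f_r=1\mid r\notin S]\ge0.935$.

*Step 4: the intervals are wide.* Given $r\notin S$, coverage and $\mathcal E_r$ both hold with probability at least $0.945$. In that case $e_r(D,D_N)\le C_0\sigma$, and the lower endpoint of the interval is at most $\tau/4$. If also $f_r=1$, the interval has length $2^{k+1}B_r\ge\tau/2$.

Together with the bound on $\bar e$, all of this holds with probability at least $0.88(1-\gamma)-0.01>0.85$. Some fixed value of $D$ attains at least this conditional probability, and it is the required dataset. ∎

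*Proof of Theorem 3.* For the upper bound, release $\hat D_0$ and run Algorithm 1. In the stated range, both $a$ and $\rho^{-1/2}$ are at most $(ma/\rho)^{1/3}$. The claim follows from Theorem 1 and (2).

For the lower bound, take $\hat D_0=D_N$ with $N=\lceil(d/\rho)^{C_0}\rceil$. Let $\sigma=c_1a$ for a small constant $c_1$, and set
$$\gamma=(\rho\sigma^2/m)^{1/3},\qquad\tau=c_0\sqrt{\gamma m/\rho}=c_0\sigma/\gamma=c_0(m\sigma/\rho)^{1/3}.\tag{4}$$
The range of $a$ gives $(c_1^2/m)^{1/3}\le\gamma\le c_1^{2/3}$. For small $c_1$, the upper bound on $\gamma$ ensures $\gamma\le1/50$ and $\tau\ge C_0\sigma$. For large $d$, the lower bound on $\gamma$ ensures $\tau\le d^k\sigma$, and we also have $\sigma^2\ge d^{k-1+\eta}$.

Theorem 2 now gives a dataset with
$$\bar e(D,D_N)\le C_0(1+c_0)c_1a\le a,\qquad\mathbb E\bar B\ge0.85\cdot2^{-k-2}\tau.$$
By (1) with $u=\emptyset$, it has at most $N+a$ records. ∎

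### A.2 The Three Lemmas

*Proof of Lemma 1.* We use the standard $k$-wise independent sample space. Take a field of characteristic 2 with size in $[d,2d)$. Evaluate each polynomial of degree less than $k$ at $d$ distinct points, and apply a nontrivial additive character to the values.

This gives a dataset $A$ of at most $(2d)^k$ records. It contains $\mathbf 1$, and $Q_u(A)=0$ for every nonempty $u\in U$. For any record $z$, the coordinatewise product $zA$ has the same vanishing sums and contains $z$.

For $u\in U$, let $G_u$ be the signed dataset with weight $\chi_u(z)$ on each record $z$ that equals 1 outside $u$. Then $Q_v(G_u)$ is $2^{|u|}$ if $v\supseteq u$, and zero otherwise.

Let $N'=\lfloor N/|A|\rfloor$. Obtain $y'$ from $y$ by adding $N-N'|A|$ to the coordinate $\emptyset$. In order of increasing $|u|$, choose integers $t_u$ so that
$$\Big|\sum_{v\subseteq u}2^{|v|}t_v-y'_u\Big|\le2^k.$$
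Then $G=\sum_ut_uG_u$ satisfies $\|Q(G)-y'\|_\infty\le2^k$. Möbius inversion gives $2^{|u|}|t_u|\le2^k(\|y'\|_\infty+2^k)$. So the total absolute weight of $G$ is at most $|U|2^k(\|y\|_\infty+|A|+2^k)$, which is at most $N'$ for large $C_1$.

For each unit of negative weight at a record $z$, add a copy of $zA$. Then add copies of $A$ until $N'$ copies have been added in all. The result has nonnegative integer weights and the required sums. ∎

*Proof of Lemma 2.* Let $s=|S|\ge1$, and draw $x$ independently of $R$ and $Z$. Define
$$D^-=R+K(\theta+Z-Q(R)-jq(x)),\qquad D^+=D^-+j\cdot\{x\},$$
$$V^\pm=\sum_{r\in S}f_r(\mathcal M(D^\pm))\chi_r(x).$$
Given $x$, the dataset $D^-$ is $D(\theta-jq(x))$. So we must bound $|\mathbb EV^-|$.

The dataset $D^+$ is $D(\theta)$ built with $R_j+\{x\}$ in place of $R_j$. A Poisson sample satisfies the Mecke identity
$$\mathbb E\,G(R_j+\{x\},x)=\frac1n\,\mathbb E\sum_{z\in R_j}G(R_j,z)$$
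for bounded $G$. It follows from $n\Pr[|R_j|=i]=(i+1)\Pr[|R_j|=i+1]$ and exchangeability. Writing $f_r$ for $f_r(\mathcal M(D(\theta)))$, we obtain
$$\mathbb EV^+=\frac1n\,\mathbb E\sum_{r\in S}f_r\sum_{z\in R_j}\chi_r(z),\qquad\mathbb E(V^+)^2=\frac1n\,\mathbb E\sum_{r,r'\in S}f_rf_{r'}\sum_{z\in R_j}\chi_{r\triangle r'}(z).$$
For nonempty $v$, the sum $\sum_{z\in R_j}\chi_v(z)$ has mean zero and variance $n$. Its expected absolute value is thus at most $\sqrt n$. Since $\sqrt n=m/\sqrt\rho\ge m\ge s$,
$$|\mathbb EV^+|\le s/\sqrt n\le\sqrt\rho,\qquad\mathbb E(V^+)^2\le s+s^2/\sqrt n\le2s.$$

Now condition on $(R,Z,x)$. The datasets $D^-$ and $D^+$ are at distance $j$. By Proposition 1 at order 2, the $\chi^2$-divergence of $\mathcal M(D^-)$ from $\mathcal M(D^+)$ is at most $e^{2j^2\rho}-1\le C\rho$. Cauchy–Schwarz, followed by Jensen's inequality to remove the conditioning, gives
$$|\mathbb EV^--\mathbb EV^+|\le\sqrt{C\rho\,\mathbb E(V^+)^2}\le C\sqrt{\rho s}.$$

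Under $(\epsilon,\delta)$-DP with $\epsilon=\sqrt\rho$, group privacy holds with parameters $(j\epsilon,\,je^{j\epsilon}\delta)$. Apply it to the positive and negative parts of the statistic, each of which is at most $s$. This gives
$$|\mathbb EV^--\mathbb EV^+|\le(e^{j\epsilon}-1)\,\mathbb E|V^+|+2sje^{j\epsilon}\delta\le C\sqrt{\rho s},$$
where the last step uses $\delta\le\sqrt{\rho/m}$. ∎

*Proof of Lemma 3.* We use a second-moment calculation with the Gaussian likelihood ratios
$$\Lambda_v=\exp\big(\langle v,Z\rangle/\sigma^2-\|v\|_2^2/(2\sigma^2)\big).$$
They satisfy
$$F(\theta+v)=\mathbb E[\phi(\theta+Z)\Lambda_v],\qquad\mathbb E[Z_r\Lambda_v]=v_r,\qquad\mathbb E[\Lambda_v\Lambda_{v'}]=e^{\langle v,v'\rangle/\sigma^2}.$$
Also $\partial_rF(\theta)=\mathbb E[\phi(\theta+Z)Z_r]/\sigma^2$. Put
$$\Psi=-\sum_j\frac{b_j}j\,\mathbb E_x[\chi_r(x)\Lambda_{-jq(x)}].$$
The quantity to be bounded is $|\mathbb E[\phi(\theta+Z)(Z_r/\sigma^2-\Psi)]|$. Since $\sum_jb_j=1$, we have $\mathbb E[Z_r\Psi]=1$. The square of the quantity is therefore at most
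$$\mathbb E(Z_r/\sigma^2-\Psi)^2=\mathbb E\Psi^2-\sigma^{-2}.$$

For independent uniform $x$ and $x'$, the coordinatewise product $w=xx'$ is uniform. Moreover $\langle q(x),q(x')\rangle=\kappa(w)$, where $\kappa=\sum_{u\in U}\chi_u$. Expanding the exponential gives
$$\mathbb E\Psi^2=\sum_{\ell\ge0}\frac{\alpha_\ell^2}{\ell!\,\sigma^{2\ell}}\,\mathbb E_w[\chi_r(w)\kappa(w)^\ell],\qquad\alpha_\ell=\sum_jb_jj^{\ell-1}.$$
The term $\ell=0$ vanishes because $\mathbb E\chi_r=0$. The term $\ell=1$ equals $\sigma^{-2}$. For $2\le\ell\le J$ we have $\alpha_\ell=0$, because the $J$-th difference of a polynomial of degree less than $J$ is zero. For the remaining terms, $|\alpha_\ell|\le2^JJ^\ell$. With $Y=J^2|\kappa(w)|/\sigma^2$, it follows that
$$\mathbb E\Psi^2-\sigma^{-2}\le4^J\,\mathbb E[Y^{J+1}e^Y].\tag{5}$$

It remains to bound $\kappa$. Let $X=\sum_iw_i$ and $\kappa_i=\sum_{|u|=i}\chi_u(w)$. Both $|\kappa_0|$ and $|\kappa_1|$ are at most $d$. For $i\ge2$, the expansion of $X^i$ consists of $i!\kappa_i$ and at most $\binom i2d^{i-1}$ terms with a repeated index. So $|\kappa_i|\le d^{i-2}X^2+d^{i-1}$. Setting $\lambda=d^{k-1}/\sigma^2\le d^{-\eta}$, we get
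$$Y\le(k+1)J^2\lambda\,(1+X^2/d).$$
For large $d$, $(k+1)J^2\lambda\le1/8$. A sum of $d$ independent signs satisfies $\mathbb Ee^{X^2/(4d)}\le\sqrt2$. Hence (5) is at most $C\lambda^{J+1}$. Since $\eta J\ge4k$, its square root is at most
$$C\,d^{(k-1)/2}d^{-2k}/\sigma\le d^{-k-1}/\sigma$$
for $k\ge2$ and large $d$. ∎

## B Proofs for AIM

*Proof of Theorem 4.* (a) Put $\sigma^2=d^\eta\max\{d^{k-1},d/\rho\}$. Then $\nu\le\sigma$ for large $d$. Also $m/(\rho\sigma^2)=\Theta(\Gamma d^{-\eta})$, which tends to infinity because $\Gamma\ge d$.

For the first claim, choose $\gamma$ and $\tau$ by (4), so that $\tau/\sigma=\Theta((\Gamma d^{-\eta})^{1/3})$. For the second, take $\gamma=1/50$ and $\tau=c_0\sqrt{\gamma m/\rho}$, so that $\tau/\sigma=\Theta((\Gamma d^{-\eta})^{1/2})$. Both choices satisfy the hypotheses of Theorem 2.

By (1), the resulting dataset has $\|Q(D)-Q(D_N)\|_\infty\le mC_0(\sigma+\gamma\tau)$. This bound is polynomial in $d/\rho$ and independent of $N$. So Lemma 4 below applies for a polynomial $N$.

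By Theorem 2 and Markov's inequality, with probability at least $0.7$, more than half of the queries have both $B_r\ge2^{-k-2}\tau$ and $e_r(D,D_N)\le C_0\sigma$. On the event of Lemma 4, these queries have $e_r+\nu\le C\sigma$. Under the first choice of parameters, we also have $\bar e+\nu\le C\sigma$. Both claims follow for large $d$.

(b) Apply Theorem 1 conditionally on $\hat p$, and use (2). Since $\nu^2\ge d/\rho$,
$$(m\bar e/\rho)^{1/3}\le(m/d)^{1/3}(\bar e+\nu),\qquad\sqrt{m/\rho}\le(m/d)^{1/2}\nu.$$

(c) Let $H=m\nu/d$, and fix $P\subseteq W$ of size $16d+1$. Take $D=K(H\mathbf 1_P)$ for a sufficiently large polynomial $N$. Then $\bar e(D,D_N)=O(\nu)$, so $\bar e=O(\nu)$ on the event of Lemma 4.

Let $t$ be the last round. Whether a round is last is determined before its selection. There are at most $16d$ rounds, so we may let $r^*$ be the first element of $P$ not measured before round $t$. On the event of Lemma 4, $e_{r^*}(D,\hat p_{t-1})\ge H-2^k-1$.

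The bound of [1, Theorem 4 and Corollary 2] for an unsupported $r$ is formed in three steps.

1. Take the exponential mechanism's guarantee that the score of $r$ is at most the score of $r_t$ plus a slack independent of $r$. With the parameters of [1], this fails with probability at most $e^{-3.7}$.
2. Solve for $e_r(D,\hat p_{t-1})$, and replace $M_{r_t}(D)$ by its noisy measurement.
3. Add nonnegative terms.

The value after the second step is the same for all $r\in W$, since these queries have equal weights and sizes. Because $w_{r_t}\le w_r$, the replacement changes this value by at most the $L_1$ norm of the noise, which is $O(\nu)$.

Apply the guarantee to $r^*$. With probability at least $1-e^{-3.7}-1/d$, the common value is at least $H-O(\nu)\ge H/2$. At least $m-16d$ queries are unsupported, so $\bar B=\Omega(H)=\Omega(d^{k-1}\nu)$. ∎

**Lemma 4.** *Suppose $\|Q(D)-Q(D_N)\|_\infty\le H$ and $N\ge d^{C_2}(H+\nu)^2$, for a sufficiently large constant $C_2$. Run AIM with exact fitting and a budget in $[\rho/2,\rho]$. It takes at most $16d$ rounds. With probability at least $1-1/d$, every noise vector has $L_1$ norm at most $C\nu$, and every fitted model satisfies:*

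- *$|Q_u(\hat p_t)-Q_u(D)|\le C\nu$ if $u$ is contained in a marginal measured so far;*
- *$|Q_u(\hat p_t)|\le1$ for every other $u\in U$.*

*In particular, $e_r(D,\hat p_t)\le C(\nu+e_r(D,D_N))$ for all $r\in W$.*

*Proof.* Before any round other than the last, the remaining budget is more than twice that round's cost. So the last round costs more than its predecessor, and costs never decrease. Hence there are at most $16d$ rounds and $17d$ measurements, each with noise scale at most $\sigma_0=O(\sqrt{d/\rho})$. Each noise vector is Gaussian given the past, and a union bound gives the claim about the noise. We work on this event.

Call $u$ supported if it is contained in a measured marginal. By Parseval's identity, the fitting objective equals a constant plus
$$\sum_{u\text{ supported}}\omega_u\,(Q_u(p)-\bar y_u)^2,\qquad\omega_u>0.$$
Here $\bar y_u$ is a weighted average of the noisy estimates of $Q_u(D)$, so $|\bar y_u-Q_u(D)|\le C\nu$. The model's total weight $\hat N$ is also within $C\nu$ of $|D|$, and so $\hat N\ge N/2$.

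Let $\psi=\hat N^{-1}\sum_u\bar y_u\chi_u$, summed over nonempty supported $u$. Then $\zeta=\|\psi\|_\infty\le|U|(H+C\nu)/\hat N$. The assumption on $N$ gives $\zeta\le1/2$ and $2\hat N\zeta^2\le1$.

Thus $f_0=1+\psi$ is a density with respect to the uniform distribution. Scaled by $\hat N$, it matches $\bar y_u$ for every nonempty supported $u$. Every minimizer must therefore match these values too.

Let $f$ be the density of the maximum-entropy minimizer. With expectations under the uniform distribution, $\mathbb E[f\log f]\le\mathbb E[f_0\log f_0]$ and $\mathbb E[(f_0-f)\psi]=0$. Pinsker's inequality gives
$$\tfrac12\big(\mathbb E|f-f_0|\big)^2\le\mathbb E\Big[f\log\frac f{f_0}\Big]\le\mathbb E\big[(f_0-f)(\log(1+\psi)-\psi)\big]\le\zeta^2\,\mathbb E|f-f_0|.$$
So $\mathbb E|f-f_0|\le2\zeta^2$. For unsupported $u$ we have $\mathbb E[f_0\chi_u]=0$, and hence $|Q_u(\hat p_t)|\le2\hat N\zeta^2\le1$. The last claim follows from (1). ∎
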